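\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{paralist}

\def \E {\mathrm{E}}
\def \R {\mathbb{R}}
\def \X {\mathcal{X}}
\def \H {\mathcal{H}}
\def \K {\mathcal{K}}
\def \I {\mathcal{I}}
\def \x {\mathbf{x}}
\def \y {\mathbf{y}}
\def \z {\mathbf{z}}
\def \u {\mathbf{u}}
\def \v {\mathbf{v}}
\def \w {\mathbf{w}}
\def \g {\mathbf{g}}
\def \h {\mathbf{h}}
\def \a {\mathbf{a}}
\def \b {\mathbf{b}}
\def \s {\mathbf{s}}
\def \e {\mathbf{e}}
\def \nb {\bar{\nu}}
\newcommand{\pw}[1]{^{\langle #1\rangle}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}

\title{Adaptive Online Learning with Non-Euclidean Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

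\begin{document}
\maketitle

\begin{abstract}
This paper studies online convex optimization when the comparators approximately follow nonlinear dynamical models that are contractions in a given norm. For the Euclidean norm, the optimal dynamic regret is $\Theta(\sqrt{T(1+P_T')})$, where $T$ is the number of rounds and $P_T'$ is the total deviation of the comparators from the models. We show that this guarantee is special to Euclidean geometry, and find what replaces it in high dimensions. First, for every $\ell_p$ norm with $1<p<\infty$ and every level of smoothness of the models, we determine, up to a logarithmic factor, the optimal regret of algorithms that query the models polynomially often. For smooth models and any $p<2$ it is $\widetilde{\Theta}(T^{3/4}(1+P_T')^{1/4})$, and for nonsmooth models it is linear whenever $p\neq 2$. Second, with unrestricted access to the models, the minimax regret for $1<p\leq 2$ is $\widetilde{\Theta}(T^{1/p}(1+P_T')^{1-1/p})$, although the static regret is $\Theta(\sqrt{T})$. Finally, we prove that a dimension-free sublinear regret is attainable for every uniformly convex norm, and that it can fail for norms arbitrarily close to the Euclidean one.
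\end{abstract}

\section{Introduction}
Online convex optimization (OCO) is the standard model of sequential decision making with convex costs \citep{Hazan16}. In round $t$, a learner selects a point $\x_t$ of a convex set $\X\subseteq\R^d$, observes a convex function $f_t$, and pays $f_t(\x_t)$. In a changing environment, its performance is measured by the \emph{dynamic regret} \citep{Zinkevich03}
\begin{equation}\label{eqn:regret}
R(\u_1,\ldots,\u_T)=\sum_{t=1}^T f_t(\x_t)-\sum_{t=1}^T f_t(\u_t)
\end{equation}
against an arbitrary sequence of comparators $\u_1,\ldots,\u_T\in\X$.

Many environments change quickly but predictably. To exploit this, \citet{Hall13,Hall15} give the learner \emph{dynamical models} $\Phi_t:\X\to\X$, and charge the comparators only for their deviation
\begin{equation}\label{eqn:path}
P_T'=\sum_{t=1}^{T-1}\|\u_{t+1}-\Phi_t(\u_t)\|.
\end{equation}
Suppose the models are contractions in the Euclidean norm. Then the Ader method of \citet{Zhang18} attains the optimal $O(\sqrt{T(1+P_T')})$ dynamic regret. The bound does not depend on the dimension, the models may be nonlinear and nonsmooth, and each of them is evaluated only $O(\log T)$ times. Thus, nonlinear dynamics come at no cost.

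However, whether a map is a contraction depends on the norm, and the norm is dictated by the system. For example, maps that preserve order and total mass are contractions in $\ell_1$ \citep{Crandall80}, and control theory makes systematic use of non-Euclidean contractions \citep{Davydov22}. In online learning, a change of norm is usually routine. On the $\ell_p$ ball, mirror descent has the optimal static regret $O(T^{1-1/r})$ with $r=\max\{p,2\}$, which is $O(\sqrt{T})$ for all $1<p\leq2$ \citep{Srebro11}. But with dynamical models, the analysis of mirror descent requires them to contract a Bregman divergence, and says nothing about models that contract the norm. If $P_T'=0$, exponential weights over a net of initial points give $O(\sqrt{dT\log T})$ regret, at a cost exponential in $d$. To our knowledge, it was not known whether the dimension can be removed from the regret or from the cost.

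We answer both questions, and the answers differ from those suggested by mirror descent. Write $\nu=(1+P_T')/T$, let $\beta$ be the Lipschitz constant of the Jacobians of the models, and let $\widetilde{\Theta}$ hide a factor of $O(\sqrt{\log T})$. Constants may depend on $p$, but never on $d$. Our contributions are as follows.
\begin{compactitem}
\item For every $p\in(1,\infty)$ other than $2$, the optimal regret of algorithms that make polynomially many queries to the models is
\[
\widetilde{\Theta}\left(T\min\big\{1,\nu+\sqrt{\beta\nu}\big\}^{1/r}\right).
\]
It is attained by an efficient method with \emph{one} query per round. For $\beta=1$, the exponent of $T$ jumps from $1/2$ to at least $3/4$ as soon as $p$ leaves $2$. Without smoothness, the regret is linear.
\item With unrestricted access to the models and no smoothness, the minimax regret for $1<p\leq2$ is $\widetilde{\Theta}(T\nu^{1-1/p})$. Hence nonlinear dynamics have a statistical cost as well as a computational one.
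\item For \emph{every} uniformly convex norm, there is an algorithm whose regret is $o(T)$ whenever $P_T'=o(T)$, uniformly in the dimension. This fails for $\ell_1$ and for some norms that are nearly Euclidean.
\item All our upper bounds hold simultaneously for all comparator sequences, and no algorithm needs to know $P_T'$ or $\beta$.
\end{compactitem}
One rate remains undetermined: for $p>2$ and unrestricted access, our upper and lower bounds do not match.

\section{Related Work}
In this section, we review the closest results and the sources of the tools that we use.

\subsection{Static Regret}
\citet{Srebro11} show that, for a broad class of problems, mirror descent with a suitable uniformly convex regularizer is nearly optimal. \citet{Cutkosky18} give reductions that work in any norm. We use two of them, one that separates the length of the comparator from its direction, and one that removes constraints. We also use the conversion of a mistake bound into a regret bound due to \citet{BenDavid09}.

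\subsection{Dynamic Regret}
When every $\Phi_t$ is the identity, $P_T'$ is the path-length of \citet{Zinkevich03}. For this case, the bound of \citet{Zhang18} has been refined for smooth losses \citep{Zhao20} and for curved losses \citep{Baby21,Wang26,Li26}, and its projection cost has been reduced \citep{Zhao25}. \citet{ZhangCP23} obtain dynamic regret bounds by expanding the comparators in Haar wavelets and learning every coefficient with a parameter-free algorithm. Our efficient method adapts this idea to linear dynamics.

Less is known with dynamical models. Dynamic mirror descent has $O(\sqrt{T}(1+P_T'))$ regret if the models contract the Bregman divergence of a strongly convex and Lipschitz regularizer \citep{Hall15}. In the Euclidean case, \citet{Zhang18} improve the dependence on $P_T'$ to a square root. Theorem~\ref{thm:lower} below implies that a contraction of $\ell_p$ need not admit such a regularizer with dimension-free constants, even one tailored to the model. In a different setting, \citet{Dogariu25} predict the outputs of an unknown nonexpansive system, with a loss bound that depends on a condition number of the system.

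\subsection{Contraction Mappings}
We borrow several ideas from nonlinear functional analysis. In a uniformly convex space, a contraction that nearly preserves the distance between two points is nearly affine between them \citep{Bruck79}. Passing repeatedly to central subsets of smaller diameter goes back to \citet{Brodskii48}. For $p\neq2$, the mean of a random variable need not be its best constant approximation in $L_p$, a fact used by \citet{Opial67} to separate $L_p$ from Hilbert space. Subspaces of $L_p$ spanned by sparse independent variables were studied by \citet{Rosenthal70}. Hiding a random direction from a query algorithm is a standard technique in oracle complexity \citep{Nemirovski83,Woodworth16}.

\section{Our Methods}
We begin with the assumptions and two lower bounds. We then give a matching method for each lower bound, and end with general norms.

\subsection{Assumptions}
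We fix a norm $\|\cdot\|$ on $\R^d$, with dual norm $\|\cdot\|_*$, and use the same symbol for the induced operator norm. Throughout, $T\geq2$.
\begin{ass}\label{ass:grad}
The losses are convex, and $\|\nabla f_t(\x)\|_*\leq G$ for all $t$ and $\x\in\X$.
\end{ass}
\begin{ass}\label{ass:domain}
The set $\X$ is convex and compact, $\mathbf{0}\in\X$, and $\diam\X\leq D$.
\end{ass}
\begin{ass}\label{ass:con}
Each model is a contraction, that is, $\|\Phi_t(\x)-\Phi_t(\y)\|\leq\|\x-\y\|$ for all $\x,\y\in\X$.
\end{ass}
The next two assumptions are used only where stated.
\begin{ass}\label{ass:smooth}
The set $\X$ has nonempty interior, each $\Phi_t$ is continuously differentiable near $\X$, and $\|\nabla\Phi_t(\x)-\nabla\Phi_t(\y)\|\leq\beta\|\x-\y\|$ for all $\x,\y\in\X$.
\end{ass}
\begin{ass}\label{ass:uc}
The norm is uniformly convex: there is a nondecreasing function $\delta:[0,2]\to[0,1]$, positive on $(0,2]$, such that $\|(\x+\y)/2\|\leq1-\delta(\|\x-\y\|)$ whenever $\|\x\|,\|\y\|\leq1$.
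\end{ass}
For the $\ell_p$ norm with $1<p<\infty$, we write $q=p/(p-1)$ and $r=\max\{p,2\}$. This norm satisfies Assumption~\ref{ass:uc} with $\delta(\epsilon)=c\epsilon^r$, where $c>0$ depends only on $p$ \citep{Hanner56}. The vector $\x\pw{a}$ has entries $\mathrm{sign}(x_i)|x_i|^a$. We state upper bounds in terms of
\[
\nu=\frac{1+P_T'/D}{T}\in\left[\frac1T,1\right].
\]
We describe and analyze the algorithms for $G=D=1$. The general case follows by rescaling.

A \emph{query} is a pair $(t,\x)$ with $\x\in\X$. It returns $\Phi_t(\x)$ and, if it exists, the Jacobian $\nabla\Phi_t(\x)$. Our lower bounds allow the learner to query any model at any time. Our algorithms use $\Phi_t$ only at the end of round $t$.

\subsection{Motivations}
In the Euclidean analysis, the potential $\|\x_t-\u_t\|_2^2$ does two jobs. A contraction cannot increase it, and a gradient step decreases it in proportion to $\langle\nabla f_t(\x_t),\x_t-\u_t\rangle$. In $\ell_p$, a small step $\v$ changes $\|\x_t-\u_t\|_p^p$ in proportion to $\langle\v,(\x_t-\u_t)\pw{p-1}\rangle$. For $p\neq2$, a random vector $\u$ can have a large mean while $\u\pw{p-1}$ has mean zero. Such a comparator earns a reward from linear losses, yet the learner knows no direction that leads from the origin toward it. The models can then steer the comparator without being noticed.

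\begin{thm}\label{thm:query}
For every $p\in(1,\infty)\setminus\{2\}$ there are constants $c_p,C_p>0$ with the following property. Let $\beta\geq0$, $\tau\in[0,T-1]$, $\nb=(1+\tau)/T$ and $Q\geq1$, and let $\X$ be the unit ball of $\ell_p^d$, where
\begin{equation}\label{eqn:dim}
d^{\min\{1,2/q\}}\geq C_pT^2\ln(QT).
\end{equation}
For every randomized algorithm that makes at most $Q$ queries, there exist linear losses with $G=1$, models satisfying Assumptions~\ref{ass:con} and \ref{ass:smooth}, and comparators with $P_T'\leq\tau$, such that
\[
\E\big[R(\u_1,\ldots,\u_T)\big]\geq c_p\,T\min\big\{1,\nb+\sqrt{\beta\nb}\big\}^{1/r}.
\]
\end{thm}
Condition (\ref{eqn:dim}) allows $d$ to be polynomial in $T$ while $Q$ is exponential in a power of $d$. Taking $\beta=T$ and $\tau=0$ gives linear regret against a comparator that follows the models exactly. The hard models are simple: each is a multiple of the identity plus a single neuron.

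One may suspect that the only difficulty is to discover the models. The next theorem shows that the $\sqrt{T}$ rate is lost even if there is a single model and the learner knows it completely.

\begin{thm}\label{thm:lower}
Let $1<p\leq2$, $\tau\in[0,T-1]$ and $\nb=(1+\tau)/T$. There exist a dimension $d$, a domain $\X\subseteq\ell_p^d$ satisfying Assumption~\ref{ass:domain} with $D=2$, and a contraction $\Phi:\X\to\X$, such that the following holds when $\Phi_t=\Phi$ for all $t$. For every randomized algorithm, there exist linear losses with $G=1$ and comparators with $P_T'\leq\tau$, such that
\[
\E\big[R(\u_1,\ldots,\u_T)\big]\geq\frac{T}{10}\left(\frac{\nb}{\ln(e/\nb)}\right)^{1-1/p}.
\]
\end{thm}

\subsection{An Efficient Approach}\label{sec:efficient}
Our first method, Tangent Tracking, linearizes the models along one fixed orbit $\z_{t+1}=\Phi_t(\z_t)$. It makes no attempt to keep this orbit near the comparator. Linearization is nevertheless accurate on average. By uniform convexity, a large linearization error forces $\|\u_t-\z_t\|$ to decrease, and this distance can decrease by at most $1+P_T'$ in total. Define
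\[
A_{s,t}=\nabla\Phi_{t-1}(\z_{t-1})\cdots\nabla\Phi_s(\z_s)\quad(s<t),
\]
and let $A_{t,t}$ be the identity. These matrices have norm at most $1$.

\paragraph{Meta-algorithm} Let $\I$ be the family of dyadic subintervals of $\{1,\ldots,2^{\lceil\log_2T\rceil}\}$ that meet $[T]$, and let $s(I)$ be the first round of $I$. Each $I\in\I$ has an expert that estimates a correction to the orbit at time $s(I)$. Algorithm~\ref{alg:tangent} carries these corrections to the current round, adds them up, and projects the result onto $\X$. The constraint is handled by the surrogate loss of \citet{Cutkosky18}.

\begin{algorithm}[t]
\caption{Tangent Tracking: Meta-algorithm}\label{alg:tangent}
\begin{algorithmic}[1]
\STATE Set $\z_1=\mathbf{0}$
\FOR{$t=1,\ldots,T$}
\STATE Receive $\w_t^I$ from the expert of each $I\in\I$ that contains $t$
\STATE Set $\y_t=\z_t+\sum_{I\ni t}A_{s(I),t}\w_t^I$, and play a point $\x_t\in\X$ nearest to $\y_t$
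\STATE Let $\widetilde{\g}_t$ be a subgradient of $\y\mapsto\langle\nabla f_t(\x_t),\y\rangle+\dist(\y,\X)$ at $\y_t$
\STATE Send $\h_t^I=A_{s(I),t}^\top\widetilde{\g}_t$ to the expert of each $I\ni t$
\STATE Query $(t,\z_t)$, set $\z_{t+1}=\Phi_t(\z_t)$, and update the matrices $A_{s(I),t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Expert-algorithm} An expert receives vectors with $\|\h_t^I\|_q\leq2$, and outputs the product of a scalar and a direction. The scalar comes from the Krichevsky--Trofimov bettor with initial wealth $1/T$, whose regret against any number in $[0,2]$ is $O(1/T)$ plus that number times $O(\sqrt{|I|\ln T})$ \citep{Orabona16}. The direction comes from mirror descent on the unit ball of $\ell_p$, whose regret is $O(|I|^{1-1/r})$ \citep{Srebro11}. The regret of the product against $\w$ is the first regret at $\|\w\|_p$, plus $\|\w\|_p$ times the second \citep{Cutkosky18}. Hence
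\begin{equation}\label{eqn:expert}
\sum_{t\in I\cap[T]}\langle\h_t^I,\w_t^I-\w\rangle\leq O\left(\frac1T+\|\w\|_p|I|^{1-1/r}\sqrt{\ln T}\right)\quad\text{whenever }\|\w\|_p\leq2.
\end{equation}

\begin{thm}\label{thm:tangent}
Let $1<p<\infty$. Under Assumptions~\ref{ass:grad}--\ref{ass:smooth} for the $\ell_p$ norm, Tangent Tracking satisfies, for every comparator sequence,
\[
R(\u_1,\ldots,\u_T)=O\left(GDT\big(\nu+\sqrt{\beta D\nu}\big)^{1/r}\sqrt{\ln T}\right),
\]
where the hidden constant depends only on $p$.
\end{thm}
Together with the trivial bound $GDT$, this matches Theorem~\ref{thm:query} in $T$, $P_T'$ and $\beta$, up to the factor $\sqrt{\ln T}$. Each round needs one gradient, one query, one projection, and $O(\log T)$ matrix products. For affine models we have $\beta=0$, and the rate is the same as for identity models.

\subsection{An Approach without Smoothness}\label{sec:lifted}
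By Theorem~\ref{thm:query}, a method for nonsmooth models must inspect them globally. For $1<p\leq2$, we do so by moving the problem into a Hilbert space. By a theorem of \citet{Schoenberg38}, there are a Hilbert space $\H$ and a map $\phi:\R^d\to\H$ with $\phi(\mathbf{0})=0$ and
\begin{equation}\label{eqn:lift}
\|\phi(\x)-\phi(\y)\|_\H^2=\|\x-\y\|_p^p .
\end{equation}
Let $\K$ be the set of all $\int\phi\,d\mu$, where $\mu$ is a probability measure on $\X$. This set is convex and compact. By (\ref{eqn:lift}), the map $\phi(\x)\mapsto\phi(\Phi_t(\x))$ is a contraction of $\phi(\X)$. Every contraction from a subset of $\H$ into $\H$ extends to a contraction of $\H$ \citep{Kirszbraun34,Valentine45}. Composing an extension with the projection onto $\K$, we obtain a contraction $\widehat{\Phi}_t:\H\to\K$ with $\widehat{\Phi}_t\circ\phi=\phi\circ\Phi_t$ on $\X$.

\paragraph{Expert-algorithm} The losses must be lifted as well. We approximate $\langle\g,\x\rangle$ by a multiple of $\|\x+K\v\|_p^p-\|\x-K\v\|_p^p$, where $\v=\g\pw{q-1}$. This expression is linear in $\phi(\x)$. A larger \emph{scale} $K$ gives a better approximation but a larger gradient in $\H$. Algorithm~\ref{alg:lifted} runs gradient descent on the lifted losses for one scale.

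\begin{algorithm}[t]
\caption{Lifted Ader: Expert-algorithm}\label{alg:lifted}
\begin{algorithmic}[1]
\REQUIRE A scale $K$
\STATE Set $h_1=\phi(\mathbf{0})$
\FOR{$t=1,\ldots,T$}
\STATE Write $h_t=\int\phi\,d\mu_t$, and submit the mean $\x_t^K$ of $\mu_t$
\STATE Receive $\g_t=\nabla f_t(\x_t)$, and set $\v_t=\g_t\pw{q-1}$ and $\Gamma_t=\phi(K\v_t)-\phi(-K\v_t)$
\STATE Set $h_{t+1}=\widehat{\Phi}_t\big(h_t-\Gamma_t/(2K^p)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Meta-algorithm} The best scale depends on $P_T'$. We run one expert for each $K_i=2^{1-i}T^{1/p}$ with $1\leq i\leq1+\log_2T$, and combine them as in \citet{Zhang18}. That is, $\x_t$ is the average of the predictions under exponential weights on the linear losses $\langle\g_t,\cdot\rangle$, with learning rate $\sqrt{8/T}$ and initial weights proportional to $1/(i(i+1))$.

\begin{thm}\label{thm:lifted}
Let $1<p\leq2$. Under Assumptions~\ref{ass:grad}--\ref{ass:con} for the $\ell_p$ norm, Lifted Ader satisfies, for every comparator sequence,
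\[
R(\u_1,\ldots,\u_T)\leq6GD\,T^{1/p}\left(1+P_T'/D\right)^{1-1/p}.
\]
\end{thm}
This matches Theorem~\ref{thm:lower} up to a factor $O((\ln T)^{1-1/p})$, and recovers the Euclidean rate at $p=2$. For $4/3<p<2$ and $\beta=1$, it is smaller than the lower bound of Theorem~\ref{thm:query}. So limiting the number of queries is costly even for smooth models.

\subsection{Extensions}\label{sec:ext}
The embedding (\ref{eqn:lift}) does not exist for $p>2$. We now give a method, Midpoint Ader, that needs only uniform convexity. For an accuracy $\epsilon\in(0,1/2]$, define
\begin{equation}\label{eqn:param}
\rho=1-\delta(1/2),\qquad H=\left\lceil\frac{\ln(2/\epsilon)}{\ln(1/\rho)}\right\rceil,\qquad\omega=\frac{\epsilon}{2H},\qquad\kappa=\omega\,\delta(\omega).
\end{equation}

\paragraph{Algorithms} The expert in Algorithm~\ref{alg:mid} guesses the set $F$ of rounds in which it does much worse than the comparator. It keeps a stack of sets. The bottom set $S^0$ holds the candidates for the comparator, and each further set starts as the midpoints of nearly diametral pairs in the set below it. Diameters shrink geometrically along the stack, so the top set is small. When a set becomes empty, the diameter of the set below it must have decreased.

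For each $\epsilon$, we combine the experts $F\subseteq[T]$ by exponential weights, with learning rate $\epsilon$ and initial weights $(\epsilon^2/2)^{|F|}(1-\epsilon^2/2)^{T-|F|}$. We then combine the accuracies $\epsilon=2^{-i}$, $1\leq i\leq1+\log_2T$, by the meta-algorithm of Section~\ref{sec:lifted}.

\begin{algorithm}[t]
\caption{Midpoint Ader: Expert-algorithm}\label{alg:mid}
\begin{algorithmic}[1]
\REQUIRE An accuracy $\epsilon$ and a set $F\subseteq[T]$; the stack $(S^0,S^1,\ldots)$ is initially empty
\FOR{$t=1,\ldots,T$}
\STATE If the stack is empty, push $\X$
\WHILE{the top set $S$ has $\diam S>\epsilon/2$}
\STATE Push $\{(\a+\b)/2:\ \a,\b\in S,\ \|\a-\b\|>\diam S-\kappa\}$
\ENDWHILE
\STATE Submit a point $\x_t^F$ of the top set, chosen by a fixed rule, and receive $\g_t=\nabla f_t(\x_t)$
\STATE If $t\in F$, replace every $S^h$ by $\{\u\in S^h:\langle\g_t,\x_t^F-\u\rangle>\epsilon-h\omega\}$
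\STATE Replace every $S^h$ by $\Phi_t(S^h)$
\STATE If some set is empty, remove the lowest empty set and all sets above it
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:mid}
Under Assumptions~\ref{ass:grad}--\ref{ass:con} and \ref{ass:uc}, Midpoint Ader satisfies, for every comparator sequence and every $\epsilon\in\{1/2,1/4,\ldots\}$,
\[
R(\u_1,\ldots,\u_T)\leq5GDT\left(\epsilon+\epsilon^{-3}\kappa^{-H}\nu\right),
\]
where $H$ and $\kappa$ are given by (\ref{eqn:param}). In particular, the regret is $o(T)$ whenever $P_T'=o(T)$. For the $\ell_p$ norm with $1<p<\infty$, it is $O\big(GDT\exp(-c_p\sqrt{\ln(1/\nu)})\big)$ for some $c_p>0$.
\end{thm}

For static regret, it is enough that the norm be close to a uniformly convex one. This is why the $\ell_1$ ball admits $O(\sqrt{T\log d})$ regret. With dynamical models, closeness is not enough.

\begin{thm}\label{thm:flat}
In each of the following cases, there are contractions $\Phi_t$, known to the learner, such that every randomized algorithm has at least the stated expected regret for some linear losses with $G=1$ and some comparators with $P_T'=0$.
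\begin{compactenum}[(a)]
\item The domain is the unit ball of $\ell_1^d$ with $d=192T^3$, and the regret is $T/2$.
\item For any $\eta\in(0,1]$, the domain has diameter $2$ in a norm on $\R^{T+1}$ that is within a factor $\sqrt{1+\eta^2}$ of the Euclidean norm, and the regret is $\eta T/8$.
\end{compactenum}
\end{thm}

\section{Analysis}
We prove the theorems in the order of their statements. In the lower bounds, $\sigma_1,\ldots,\sigma_T$ are independent uniform signs. We bound the expected regret on a random instance, and averaging then gives a fixed instance with the same bound. In the upper bounds, $\g_t=\nabla f_t(\x_t)$, and by convexity it suffices to bound $\sum_t\langle\g_t,\x_t-\u_t\rangle$. For $s\leq t$, we write
\[
\Psi_{s,t}=\Phi_{t-1}\circ\cdots\circ\Phi_s,\qquad e_{s,t}=\sum_{i=s}^{t-1}\|\u_{i+1}-\Phi_i(\u_i)\|.
\]
Since the models are contractions, $\|\u_t-\Psi_{s,t}(\u_s)\|\leq e_{s,t}$.

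\subsection{Proof of Theorem~\ref{thm:query}}
We construct a moving comparator, then models that steer it, and finally show that queries do not reveal the steering.

\paragraph{A curve in $\R^4$} For $\theta\in[-1/2,1/2]$, let $\theta_\pm=\max\{\pm\theta,0\}$ and
\[
\y(\theta)=(1+\theta_+,\ 1-\theta_+,\ -1-\theta_-,\ -1+\theta_-),\qquad\v(\theta)=\frac{\y(\theta)\pw{q-1}}{\|\y(\theta)\pw{q-1}\|_p}.
\]
The vector $\v(\theta)\pw{p-1}$ is a multiple of $\y(\theta)$, so its entries sum to zero. The entries of $\v(\pm1/2)$ sum to $\pm\mu$, where $\mu$ is a positive multiple of $(3/2)^{q-1}+(1/2)^{q-1}-2$. Since $q\neq2$, the function $x^{q-1}$ is strictly convex or strictly concave, and so $\mu\neq0$. Each $v_j(\theta)$ has a fixed sign, and $\ln|v_j(\theta)|$ is Lipschitz in $\theta$. Hence there is $C_0\geq1$, depending only on $p$, such that for all $\gamma\in(0,1]$ and all $j$,
\begin{equation}\label{eqn:ratio}
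|\theta-\theta'|\leq\frac{\gamma}{C_0}\quad\Longrightarrow\quad\frac{v_j(\theta')}{v_j(\theta)},\ \left(\frac{v_j(\theta')}{v_j(\theta)}\right)^{p-1}\in\left[1-\frac\gamma2,1+\frac\gamma2\right].
\end{equation}

\paragraph{Losses and directions} Let $L$ and $B$ be positive integers with $2LB\leq T$, to be chosen later. Set $k=1$ if $p<2$, and $k=L$ if $p>2$. Let $m=\lfloor d/(4k)\rfloor$ and $n=km$. By (\ref{eqn:dim}) we may assume $d\geq4T$, so that $n\geq d/8$. Arrange $4n$ of the coordinates into $k$ groups of $m$ quadruples. Draw an independent uniform permutation of each quadruple, fixed for all rounds. For $\theta_1,\ldots,\theta_k$, let $\w(\theta_1,\ldots,\theta_k)$ be the unit vector whose quadruples in group $j$ are the permuted copies of $n^{-1/p}\v(\theta_j)$, and whose other coordinates are zero.

The first $2LB$ rounds form $B$ epochs, each with $L$ idle rounds followed by $L$ active rounds. The $j$-th active round of an epoch uses group $\min\{j,k\}$, and its loss is
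\[
f_t(\x)=-\sigma_t(4m)^{-1/q}\sum_{l\text{ in the group}}x_l.
\]
All other losses are zero. During the active rounds of an epoch, we fix $\theta_j\in\{\pm1/2\}$ with the sign of $\mu\sum_t\sigma_t$, where the sum is over the rounds of that epoch that use group $j$. Ties are broken toward $1/2$. During idle rounds, $\theta_j$ moves to its next value in steps of size at most $1/L$, and after the last epoch it stays constant. This defines unit vectors $\w_1,\ldots,\w_T$.

In an epoch, each group contributes $4^{-1/q}k^{-1/p}|\mu|\,|\sum_t\sigma_t|$ to $-\sum_tf_t(\w_t)$. By symmetry among the rounds that use a group, every $\E[-f_t(\w_t)]$ is nonnegative. A sum of $L$ signs has expected absolute value at least $\sqrt{L/2}$. Thus, for any deterministic amplitudes $\alpha_t\in[1/2,1]$,
\begin{equation}\label{eqn:gain}
\E\left[-\sum_{t=1}^Tf_t(\alpha_t\w_t)\right]\geq\frac{|\mu|}{12}\,BL^{1-1/r}.
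\end{equation}

Let $\gamma=\min\{1,\sqrt{\beta\nb}\}/40$. It suffices to prove a lower bound of $\Omega(T\max\{\nb,\gamma\}^{1/r})$. Suppose first that $\gamma\leq4C_0\nb$. Take identity models, $B=\min\{\lfloor\tau/2\rfloor+1,\lfloor T/2\rfloor\}\geq(1+\tau)/3$ and $L=\lfloor T/(2B)\rfloor$. Let the comparator equal $\w_t$ in active rounds and change only between epochs. Then $P_T'\leq2(B-1)\leq\tau$. The learner has expected loss zero, and (\ref{eqn:gain}) gives regret $\Omega(T\nb^{1/r})$, regardless of $Q$.

From now on, assume $\gamma>4C_0\nb$. Take $L=\lceil C_0/\gamma\rceil\leq T/2$ and $B=\lfloor T/(2L)\rfloor$. The right side of (\ref{eqn:gain}) is then $\Omega(T\gamma^{1/r})$.

\paragraph{A linear contraction} For $t<T$, define
\[
\a_t=\w_{t+1}-(1-\gamma)\w_t,\qquad\b_t=\frac{\w_t\pw{p-1}-(1-\gamma)\w_{t+1}\pw{p-1}}{Z_t},\qquad Z_t=1-(1-\gamma)\big\langle\w_t,\w_{t+1}\pw{p-1}\big\rangle.
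\]
Then $\langle\b_t,\w_t\rangle=1$ and $\langle\a_t,\w_{t+1}\pw{p-1}\rangle=Z_t$. By (\ref{eqn:ratio}), each entry of $\a_t$ is the corresponding entry of $\w_t$ times a number in $[\gamma/2,3\gamma/2]$. The same relation holds between $Z_t\b_t$ and $\w_t\pw{p-1}$. Therefore $Z_t\geq\gamma/2$ and
\begin{equation}\label{eqn:ab}
\|\a_t\|_p\leq3\gamma/2,\qquad|b_{t,l}|\leq3|w_{t,l}|^{p-1}\ \text{ for all }l,\qquad\|\b_t\|_q\leq3.
\end{equation}
The matrix $M=(1-\gamma)\mathrm{Id}+\a_t\b_t^\top$ satisfies $M\w_t=\w_{t+1}$ and $M^\top\w_{t+1}\pw{p-1}=\w_t\pw{p-1}$. We show that $\|M\|\leq1$ by Schur's test. The unused coordinates are only multiplied by $1-\gamma$, so we ignore them. After changing the signs of coordinates, $\w_t$ and $\w_{t+1}$ are positive and $M$ is nonnegative. Jensen's inequality with the weights $M_{jl}w_{t,l}/w_{t+1,j}$ gives
\[
\|M\x\|_p^p\leq\sum_jw_{t+1,j}^{p-1}\sum_lM_{jl}w_{t,l}^{1-p}|x_l|^p=\|\x\|_p^p.
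\]

\paragraph{The models} Let $\lambda=\nb/(54\gamma)$, so that $1/(2T)\leq\lambda\leq1/6$. Let $\rho=1/(1+27\lambda\gamma)=1/(1+\nb/2)$. Set $\alpha_1=1$, $\alpha_{t+1}=\max\{\rho\alpha_t,1/2\}$ and $\u_t=\alpha_t\w_t$. Define $\psi$ by $\psi(0)=0$ and $\psi'(s)=\min\{1,(s/\lambda-1)_+\}$, and let
\[
\Phi_t(\x)=\rho\left[(1-\gamma)\x+\frac{\alpha_t}{\psi(\alpha_t)}\,\psi\big(\langle\b_t,\x\rangle\big)\,\a_t\right].
\]
Since $\psi(\alpha_t)=\alpha_t-3\lambda/2\geq1/4$, we have $\alpha_t/\psi(\alpha_t)\leq1+6\lambda\leq2$. So the Jacobian is $\rho[(1-\gamma)\mathrm{Id}+\chi\a_t\b_t^\top]$ for some $\chi\in[0,1+6\lambda]$. If $\chi\leq1$, the bracket is a convex combination of $(1-\gamma)\mathrm{Id}$ and $M$. Otherwise, its norm is at most $1+27\lambda\gamma$ by (\ref{eqn:ab}). Hence $\Phi_t$ is a contraction. It fixes the origin, and thus maps $\X$ into itself. Its Jacobian is Lipschitz with constant
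\[
\frac{2\|\a_t\|_p\|\b_t\|_q^2}{\lambda}\leq\frac{27\gamma}{\lambda}=\frac{1458\gamma^2}{\nb}\leq\beta.
\]
Finally, $\Phi_t(\u_t)=\rho\alpha_t\w_{t+1}$, so $P_T'=\sum_{t<T}(\alpha_{t+1}-\rho\alpha_t)$. If this sum is nonzero, then $\alpha_T=1/2$ and
\begin{equation}\label{eqn:budget}
P_T'=\alpha_T-\alpha_1+\sum_{t<T}(\alpha_t-\rho\alpha_t)\leq-\frac12+\frac{T\nb}{2}\leq\tau.
\end{equation}

\paragraph{The queries} Consider the \emph{null run}, in which the algorithm faces the same losses but every model is $\x\mapsto\rho(1-\gamma)\x$. In this run, $\x_t$ is independent of $\sigma_t$, so the expected loss is zero. Condition on the signs and on the random bits of the algorithm. The queries of the null run are then fixed, while the permutations remain uniform.

Fix one such query $(t,\x)$. The number $Z_t$ does not depend on the permutations, and each quadruple of $\b_t$ sums to zero. Hence $\langle\b_t,\x\rangle$ is a sum of $n$ independent terms with mean zero. By (\ref{eqn:ab}), the term of a quadruple $J$ is at most $3n^{-1/q}\|\x_J\|_p$ in absolute value. Moreover, $\sum_J\|\x_J\|_p^2\leq\max\{1,n^{1-2/p}\}$. Hoeffding's inequality gives
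\[
\Pr\big[\langle\b_t,\x\rangle\geq\lambda\big]\leq\exp\left(-\frac{\lambda^2n^{\min\{1,2/q\}}}{18}\right)\leq\exp\left(-\frac{d^{\min\{1,2/q\}}}{576T^2}\right)\leq(QT)^{-C_p/576}.
\]
When $\langle\b_t,\x\rangle<\lambda$, the true model and the null model agree near $\x$. So the two runs coincide except with probability $Q(QT)^{-C_p/576}$. Their total losses differ by at most $2T$. For $C_p$ large enough, the expected loss of the true run is therefore at least $-|\mu|/24$. Combining this with (\ref{eqn:gain}), the expected regret is at least $|\mu|BL^{1-1/r}/24=\Omega(T\gamma^{1/r})$.

\subsection{Proof of Theorem~\ref{thm:lower}}
We assign one vector to each sequence of signs. The vectors are so sparse that their signs barely affect their mutual distances, but a fixed linear functional can still read each sign.

Let $N=\{\pm1\}^T$ and $\epsilon=\nb/(24\ln(e/\nb))$. Let $\xi=(\xi_i)_{i\in N}$ be independent Bernoulli variables with mean $\epsilon$. Index the coordinates of $\R^d$ by the outcomes of $\xi$. Define an injective linear map $V:\R^N\to\R^d$ and a vector $\g$ by
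\[
(V\y)_\xi=\left(\frac{\Pr(\xi)}{\epsilon}\right)^{1/p}\sum_{i\in N}\xi_iy_i,\qquad g_\xi=\Pr(\xi)^{1/q}.
\]
Then $\|V\y\|_p^p=\epsilon^{-1}\E|\sum_i\xi_iy_i|^p$, $\|V\e_i\|_p=\|\g\|_q=1$, and $\langle\g,V\e_i\rangle=\epsilon^{1/q}$.

\begin{lemma}\label{lem:sparse}
For every $\y\in\R^N$ and $J\subseteq N$,
\[
\sum_{i\in J}|y_i|^p-2\epsilon\Big(\sum_{i\in J}|y_i|^{p/2}\Big)^2\leq\|V\y\|_p^p\leq\sum_{i\in N}|y_i|^p+\epsilon\Big(\sum_{i\in N}|y_i|^{p/2}\Big)^2.
\]
\end{lemma}

The domain is $\X=\{V\s:\|\s\|_1\leq1\}$, which lies in the unit ball. Let $\pi:N\to N$ be the cyclic left shift, and define
\[
\psi(s)=\int_0^{|s|}\left(1-\frac{3\epsilon}{x}\right)_+dx,\qquad W(\s)=\sum_{i\in N}i_2\,\psi(s_i)\,\e_{\pi(i)},\qquad\Phi(V\s)=VW(\s),
\]
where $i_2$ is the second sign of $i$. The function $\psi$ is continuously differentiable and $0\leq\psi(s)\leq|s|$, so $\Phi$ maps $\X$ into itself.

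We show that $\Phi$ is a contraction. Fix $\s$ with $\|\s\|_1\leq1$, and let $J=\{i:|s_i|>3\epsilon\}$. By the Cauchy--Schwarz inequality, $(\sum_{i\in J}a_i)^2\leq\sum_{i\in J}a_i^2/|s_i|$ for all real numbers $a_i$. For any $\y$, entry $\pi(i)$ of $\nabla W(\s)\y$ has absolute value $(1-3\epsilon/|s_i|)|y_i|$ if $i\in J$, and is zero otherwise. The two halves of Lemma~\ref{lem:sparse} give
\[
\|V\nabla W(\s)\y\|_p^p\leq\sum_{i\in J}\left(1-\frac{3\epsilon}{|s_i|}\right)^p\left(1+\frac{\epsilon}{|s_i|}\right)|y_i|^p\leq\sum_{i\in J}\left(1-\frac{2\epsilon}{|s_i|}\right)|y_i|^p\leq\|V\y\|_p^p.
\]
Integrating along segments proves the claim.

Let $f_t(\x)=-\sigma_t\langle\g,\x\rangle$, so that every algorithm has expected loss zero. With $\sigma=(\sigma_1,\ldots,\sigma_T)$, take
\[
\u_t=\alpha_t\sigma_tV\e_{\pi^{t-1}(\sigma)},\qquad\alpha_1=1,\qquad\alpha_{t+1}=\max\{\psi(\alpha_t),1/2\}.
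\]
Then $\Phi(\u_t)=\psi(\alpha_t)\sigma_{t+1}V\e_{\pi^t(\sigma)}$. For $\alpha\in[0,1]$, our choice of $\epsilon$ ensures
\[
0\leq\alpha-\psi(\alpha)\leq3\epsilon\ln\frac{e}{3\epsilon}\leq12\epsilon\ln\frac{e}{\nb}=\frac{\nb}{2}.
\]
So the calculation (\ref{eqn:budget}), with $\psi(\alpha_t)$ in place of $\rho\alpha_t$, gives $P_T'\leq\tau$. In every round, $f_t(\u_t)\leq-\epsilon^{1/q}/2$. The theorem follows because $24^{1/q}\leq5$.

\subsection{Proof of Lemma~\ref{lem:sparse}}
Let $a_i=|y_i|^{p/2}$. Since $p\leq2$, the function $|\cdot|^{p/2}$ is subadditive. Thus
\[
\E\Big|\sum_i\xi_iy_i\Big|^p\leq\E\Big(\sum_i\xi_ia_i\Big)^2\leq\epsilon\sum_ia_i^2+\epsilon^2\Big(\sum_ia_i\Big)^2,
\]
which is the upper bound. Subadditivity also gives
\begin{equation}\label{eqn:snow}
|x+y|^p\geq\big(|x|^{p/2}-|y|^{p/2}\big)^2.
\end{equation}
Let $Y=\sum_{i\in J}\xi_iy_i$, $Y'=\sum_{i\notin J}\xi_iy_i$ and $S=\sum_{i\in J}a_i$. Order $J$ arbitrarily, and add the terms of $Y$ one at a time. By (\ref{eqn:snow}) and independence, adding term $i$ increases the $p$-th absolute moment by at least $\epsilon a_i^2-2\epsilon^2a_i\sum_{j\in J,\,j<i}a_j$. Hence $\E|Y|^p\geq\epsilon\sum_{i\in J}a_i^2-\epsilon^2S^2$. Since $Y$ and $Y'$ are independent and $\E|Y|^{p/2}\leq\epsilon S$, a second use of (\ref{eqn:snow}) gives
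\[
\E|Y+Y'|^p\geq\mathrm{Var}\big(|Y|^{p/2}\big)\geq\epsilon\sum_{i\in J}a_i^2-2\epsilon^2S^2.
\]
Dividing by $\epsilon$ yields the lower bound.

\subsection{Proof of Theorem~\ref{thm:tangent}}
We first bound the linearization error over an interval, and then sum the regrets of the experts. The main tool is a version of the inequality of \citet{Bruck79}.

\begin{lemma}\label{lem:affine}
Suppose Assumption~\ref{ass:uc} holds. Let $\Psi:\X\to\X$ be a contraction, let $\a,\b\in\X$ with $\Lambda=\|\a-\b\|>0$, and let $\theta\in(0,1/2]$. Define
\[
\ell=\Lambda-\|\Psi(\a)-\Psi(\b)\|,\qquad E=\left\|\frac{\Psi(\a+\theta(\b-\a))-\Psi(\a)}{\theta}-\big(\Psi(\b)-\Psi(\a)\big)\right\|.
\]
Then $E\leq2\Lambda$ and $\ell\geq2\theta\Lambda\,\delta(E/\Lambda)$.
\end{lemma}

Let $\w_t=\u_t-\z_t$, so that $\|\w_t\|\leq1$. For $s\leq t$, define
\[
\ell_{s,t}=\|\w_s\|-\|\w_t\|+e_{s,t}\ \geq\ \|\w_s\|-\|\Psi_{s,t}(\u_s)-\Psi_{s,t}(\z_s)\|\ \geq\ 0.
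\]
These numbers add over consecutive intervals, and $\ell_{1,T}\leq1+P_T'=\nu T$.

Fix $s<t$, and write $\Psi=\Psi_{s,t}$ and $B=(t-s)\beta$. The Jacobian of $\Psi$ is a product of $t-s$ matrices of norm at most $1$, each $\beta$-Lipschitz in the starting point. So it is $B$-Lipschitz, and for $\theta\in(0,1]$,
\begin{equation}\label{eqn:taylor}
\left\|\frac{\Psi(\z_s+\theta\w_s)-\Psi(\z_s)}{\theta}-A_{s,t}\w_s\right\|\leq\frac{B\theta}{2}.
\end{equation}
Since $\delta(\epsilon)=c\epsilon^r$ and $\|\w_s\|\leq1$, Lemma~\ref{lem:affine} with $\a=\z_s$ and $\b=\u_s$ gives $\ell_{s,t}\geq2c\theta E^r$. Together with (\ref{eqn:taylor}), for $\theta\in(0,1/2]$,
\[
\|\Psi(\u_s)-\z_t-A_{s,t}\w_s\|\leq\frac{B\theta}{2}+\left(\frac{\ell_{s,t}}{2c\theta}\right)^{1/r}.
\]
The left side is also at most $B/2$, by (\ref{eqn:taylor}) with $\theta=1$. Hence it vanishes if $B\ell_{s,t}=0$. Otherwise, let $\theta=(\ell_{s,t}/B^r)^{1/(r+1)}$. We use the first bound if $\theta\leq1/2$, and $B/2\leq B\theta$ if not. In all cases,
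\begin{equation}\label{eqn:linear}
\|\w_t-A_{s,t}\w_s\|\leq e_{s,t}+O\left(\big((t-s)\beta\,\ell_{s,t}\big)^{1/(r+1)}\right).
\end{equation}

Next, we give each expert a comparator $\w^I$. For the largest interval, it is $\w_1$. If $I$ is a half of $I'\in\I$, it is
\[
\w^I=\w_{s(I)}-A_{s(I'),s(I)}\w_{s(I')}.
\]
Then $\|\w^I\|\leq2$, and $\w^I=\mathbf{0}$ for left halves. By telescoping, $\w_t=\sum_{I\ni t}A_{s(I),t}\w^I$. Since $\|\g_t\|_q\leq1$ and $\u_t\in\X$,
\[
\langle\g_t,\x_t-\u_t\rangle\leq\langle\g_t,\y_t-\u_t\rangle+\dist(\y_t,\X)\leq\langle\widetilde{\g}_t,\y_t-\u_t\rangle=\sum_{I\ni t}\langle\h_t^I,\w_t^I-\w^I\rangle.
\]
As $|\I|=O(T)$, the guarantee (\ref{eqn:expert}) yields
\begin{equation}\label{eqn:sum}
R(\u_1,\ldots,\u_T)\leq O\Big(1+\sqrt{\ln T}\sum_{I\in\I}\|\w^I\|\,|I|^{1-1/r}\Big).
\end{equation}

Let $\zeta=\nu+\sqrt{\beta\nu}$. The largest interval contributes $O(T^{1-1/r})=O(T\zeta^{1/r})$ to the sum. Now fix a smaller dyadic length $L$. There are at most $T/L$ right halves of this length, and their left siblings are disjoint. By (\ref{eqn:linear}) and H\"older's inequality,
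\[
\sum_{|I|=L}\|\w^I\|\leq P_T'+O\left(\frac TL\big(L^2\beta\nu\big)^{1/(r+1)}\right).
\]
If $L\zeta\leq1$, this is $O\big(\frac TL(L\zeta)^{2/(r+1)}\big)$, because $P_T'\leq T\zeta$. In any case, the left side is at most $2T/L$. So the intervals of length $L$ contribute
\[
O\left(T\zeta^{1/r}\min\left\{(L\zeta)^{\frac{2}{r+1}-\frac1r},\ (L\zeta)^{-\frac1r}\right\}\right)
\]
to the sum in (\ref{eqn:sum}). The first exponent is positive and the second is negative. Summing over dyadic $L$ gives $O(T\zeta^{1/r})$, as required.

\subsection{Proof of Lemma~\ref{lem:affine}}
Let $\z=\a+\theta(\b-\a)$, $\x=(\Psi(\z)-\Psi(\a))/\theta$ and $\y=(\Psi(\b)-\Psi(\z))/(1-\theta)$. Then $\|\x\|,\|\y\|\leq\Lambda$ and $\Psi(\b)-\Psi(\a)=\theta\x+(1-\theta)\y$. Hence $E\leq\|\x-\y\|\leq2\Lambda$. By Assumption~\ref{ass:uc},
\[
\|\Psi(\b)-\Psi(\a)\|\leq2\theta\left\|\frac{\x+\y}{2}\right\|+(1-2\theta)\|\y\|\leq\Lambda-2\theta\Lambda\,\delta(E/\Lambda).
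\]

\subsection{Proof of Theorem~\ref{thm:lifted}}
We first analyze the expert with scale $K$. The function $b\mapsto b\pw{p-1}$ is increasing and $(p-1)$-H\"older with constant $2^{2-p}\leq2$. Integrating, we get for all real $a$ and $b$,
\begin{equation}\label{eqn:holder}
0\leq|b+a|^p-|b|^p-p\,b\pw{p-1}a\leq2|a|^p.
\end{equation}
By (\ref{eqn:lift}) and polarization, $\langle\Gamma_t,\phi(\x)\rangle=\frac12\big(\|K\v_t+\x\|_p^p-\|K\v_t-\x\|_p^p\big)$. Apply (\ref{eqn:holder}) to each coordinate, and note that $\v_t\pw{p-1}=\g_t$. For all $\x\in\X$, we obtain
\[
\big|\langle\Gamma_t,\phi(\x)\rangle-pK^{p-1}\langle\g_t,\x\rangle\big|\leq\|\x\|_p^p\leq1.
\]
Using this at $\u_t$, and averaging it over $\mu_t$,
\begin{equation}\label{eqn:lifted:1}
pK^{p-1}\langle\g_t,\x_t^K-\u_t\rangle\leq\langle\Gamma_t,h_t-\phi(\u_t)\rangle+2.
\end{equation}

Let $U_t(\u)=\|h_t-\phi(\u)\|_\H^2$. We have $\|\Gamma_t\|_\H^2=(2K)^p\|\g_t\|_q^q\leq4K^p$. Since $\widehat{\Phi}_t$ is a contraction,
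\begin{equation}\label{eqn:lifted:2}
U_{t+1}(\Phi_t(\u_t))\leq\left\|h_t-\frac{\Gamma_t}{2K^p}-\phi(\u_t)\right\|_\H^2\leq U_t(\u_t)-\frac{\langle\Gamma_t,h_t-\phi(\u_t)\rangle-1}{K^p}.
\end{equation}
The map $\phi$ is not Lipschitz, so the lifted comparators may deviate by much more than $P_T'$. However, because $h_t\in\K$,
\[
U_t(\u)=\int\|\x-\u\|_p^p\,d\mu_t(\x)-\int\|\phi(\x)-h_t\|_\H^2\,d\mu_t(\x),
\]
which is $p$-Lipschitz in $\u\in\X$. Thus $U_{t+1}(\u_{t+1})\leq U_{t+1}(\Phi_t(\u_t))+p\,e_{t,t+1}$ for $t<T$. Summing (\ref{eqn:lifted:1}) and (\ref{eqn:lifted:2}), and using $U_1(\u_1)\leq1$, we find
\begin{equation}\label{eqn:lifted:3}
\sum_{t=1}^T\langle\g_t,\x_t^K-\u_t\rangle\leq\frac{K^p(1+pP_T')+3T}{pK^{p-1}}\leq T\big(K\nu+3K^{1-p}\big).
\end{equation}

For the meta-algorithm, we use the standard bound for exponential weights \citep[Lemma~1]{Zhang18}. If in each round the losses of the experts lie in an interval of length $1$, then the regret with learning rate $\eta$ against an expert of initial weight $w$ is at most
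\begin{equation}\label{eqn:hedge}
\frac{\ln(1/w)}{\eta}+\frac{\eta T}{8}.
\end{equation}
For our parameters, the regret against the $i$-th expert is therefore at most
\begin{equation}\label{eqn:meta}
\sqrt{T/8}\,\big(1+2\ln(i+1)\big)\leq\sqrt{2^{i-1}T}.
\end{equation}
Take $i=1+\lfloor\frac1p\log_2(1+P_T')\rfloor$. Then $\nu^{-1/p}\leq K_i\leq2\nu^{-1/p}$, so (\ref{eqn:lifted:3}) is at most $5T\nu^{1-1/p}$. Also, (\ref{eqn:meta}) is at most $T\sqrt{\nu}\leq T\nu^{1-1/p}$. Adding the two bounds proves the theorem.

\subsection{Proof of Theorem~\ref{thm:mid}}
Fix $\epsilon=2^{-i}$. We may assume $\epsilon\geq1/T$, since otherwise the bound exceeds $T$. Taking $\|\x\|=1$ and $\y=(1-\omega)\x$ in Assumption~\ref{ass:uc} shows $\delta(\omega)\leq\omega/2$, and so $\kappa\leq\epsilon/4$. We call a round in $F$ a \emph{cut}, and the set directly above $S^h$ its \emph{child}. The diameter of a set never increases while it is on the stack.

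\paragraph{The stack is short} Suppose a child is pushed onto a set $S$ of diameter $\Lambda>\epsilon/2$. Its points are $(\a+\b)/2$ with $\|\a-\b\|>\Lambda-\kappa\geq\Lambda/2$. By Assumption~\ref{ass:uc}, such a point is within $\rho\Lambda$ of every point of $S$, and hence of every point of the child. So $\diam S^h\leq\rho^h$. Since $\rho^H\leq\epsilon/2$, no level exceeds $H$. At a cut, the top set has diameter at most $\epsilon/2\leq\epsilon-h\omega$, and thus becomes empty.

\paragraph{An empty child forces progress} Suppose a child is pushed in round $s$, when $\diam S^h=\Lambda$, and is empty at the end of round $s'$. We claim that $\diam S^h\leq\Lambda-\kappa$ at that time. Otherwise, there are two points $\a,\b$, present in $S^h$ in round $s$, whose orbits survive all cuts up to round $s'$ and end more than $\Lambda-\kappa$ apart. Then, for $s\leq t\leq s'$,
\[
\|\Psi_{s,t}(\a)-\Psi_{s,t}(\b)\|>\Lambda-\kappa\geq\|\a-\b\|-\kappa.
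\]
In particular, $\z=(\a+\b)/2$ was placed in the child. Apply Lemma~\ref{lem:affine} to $\Psi_{s,t}$ with $\theta=1/2$. If $E>2\omega$, then $\omega<\|\a-\b\|\leq1$ and $\ell\geq\omega\delta(\omega)=\kappa$, which is impossible. Hence
\[
\left\|\Psi_{s,t}(\z)-\frac{\Psi_{s,t}(\a)+\Psi_{s,t}(\b)}{2}\right\|=\frac E2\leq\omega.
\]
The threshold of a cut is lower by $\omega$ at level $h+1$ than at level $h$. So the orbit of $\z$ survives all cuts in the child, a contradiction.

\paragraph{Counting cuts} By the claim, a set receives a $j$-th child only if $1-(j-1)\kappa>\epsilon/2\geq2\kappa$. So it has at most $1/\kappa-1$ children in its lifetime, and it sees at most one cut without a child. Let $M_h\geq1$ bound the number of cuts in the lifetime of a set at level $h$. We may take $M_H=1$ and $M_h=M_{h+1}/\kappa$, because $(1/\kappa-1)M_{h+1}+1\leq M_{h+1}/\kappa$. Thus $M_0=\kappa^{-H}$.

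\paragraph{A good expert} Fix the gradients of the actual run and a comparator sequence. The prediction $\x_t^F$ depends on $F$ only through $F\cap[t-1]$. We can therefore define $F$ inductively by
\[
t\in F\quad\Longleftrightarrow\quad\langle\g_t,\x_t^F-\u_t\rangle>2\epsilon.
\]
Split $[T]$ greedily into maximal intervals $[s,s']$ with $e_{s,s'}\leq\epsilon$. There are at most $1+P_T'/\epsilon$ of them. On such an interval, the orbit $\Psi_{s,t}(\u_s)$ stays within $\epsilon$ of $\u_t$, so it passes every cut at level $0$. A bottom set pushed during the interval contains this orbit, and remains on the stack until the interval ends. Hence each interval meets the lifetimes of at most two bottom sets, and
\[
|F|\leq2\kappa^{-H}(1+P_T'/\epsilon)\leq2\kappa^{-H}\nu T/\epsilon.
\]

This expert has linearized regret at most $2\epsilon T+|F|$. Its initial weight $w$ satisfies $\ln(1/w)\leq|F|\ln(2/\epsilon^2)+\epsilon^2T$. Adding (\ref{eqn:hedge}) with $\eta=\epsilon$ and (\ref{eqn:meta}) for the two layers of aggregation, we get
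\[
R(\u_1,\ldots,\u_T)\leq\frac{25}{8}\epsilon T+|F|\left(1+\frac{\ln(2/\epsilon^2)}{\epsilon}\right)+\sqrt{\frac{T}{2\epsilon}}.
\]
The factor after $|F|$ is at most $2/\epsilon^2$, and the last term is at most $\epsilon T+1/(8\epsilon^2)$. This proves the first bound.

For the $\ell_p$ norm, both $H$ and $\ln(1/\kappa)$ are $O(\ln(1/\epsilon))$. So $\epsilon^{-4}\kappa^{-H}\leq\exp(C\ln^2(1/\epsilon))$ for a constant $C$ that depends only on $p$. The regret is then at most $10\epsilon T$ whenever $C\ln^2(1/\epsilon)\leq\ln(1/\nu)$. We take the smallest such $\epsilon$, or use the trivial bound $T$ if there is none.

\subsection{Proof of Theorem~\ref{thm:flat}}
In both cases, $f_t$ is $\sigma_t$ times a fixed linear function, and the models do not depend on $\sigma$. So every algorithm has expected loss zero, and it suffices to exhibit an orbit with small loss.

\paragraph{Part (a)} Let $m=4T$ and $k=24T^2$. Give each $i\in\{\pm1\}^T$ an independent uniform word in $[m]^k$. By the Chernoff bound, two words agree in more than $2k/m$ places with probability at most $e^{-k/(3m)}=e^{-2T}$. There are fewer than $4^T$ pairs, so we can fix words for which this never happens. Index the coordinates by $\{\pm1\}\times[k]\times[m]$. Let $\a_{t,i}$ be the uniform distribution on the $k$ triples $(i_t,j,l)$ such that $l$ is the $j$-th letter of the word of $i$.

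Let $\alpha_t=(1-\frac{1}{2T})^{t-1}$, which is at least $1/2$ for $t\leq T$. For fixed $t$, the points $\alpha_t\a_{t,i}$ are at distance at least $2\alpha_{t+1}$ from each other. Define
\[
\Phi_t(\x)=\sum_i\big(\alpha_{t+1}-\|\x-\alpha_t\a_{t,i}\|_1\big)_+\,\a_{t+1,i}.
\]
At most one term is nonzero at any point, and each term is a contraction. If different terms $i$ and $j$ are nonzero at $\x$ and $\y$, then
\[
\|\Phi_t(\x)-\Phi_t(\y)\|_1\leq2\alpha_{t+1}-\|\x-\alpha_t\a_{t,i}\|_1-\|\y-\alpha_t\a_{t,j}\|_1\leq\|\x-\y\|_1.
\]
So $\Phi_t$ is a contraction of the unit ball. For $f_t(\x)=-\sigma_t\sum_{(b,j,l)}b\,x_{(b,j,l)}$, the orbit $\u_t=\alpha_t\a_{t,\sigma}$ has total loss at most $-T/2$.

\paragraph{Part (b)} On $\R^T\times\R$, take the norm
\[
\|(\x,z)\|=\max\left\{\|\x\|_2,\ \frac{\|(\x,z)\|_2}{\sqrt{1+\eta^2}}\right\}
\]
and the domain $\{(\x,z):\|\x\|_2\leq1,\ |z|\leq\eta/4\}$. By a volume argument, the Euclidean unit ball of $\R^T$ contains points $\a_i$, $i\in\{\pm1\}^T$, at mutual distance at least $1/2$. The function $\theta_t(\x)=\sum_ii_t(1/4-\|\x-\a_i\|_2)_+$ is $1$-Lipschitz, by the argument of part (a). Hence $\Phi_t(\x,z)=(\x,\eta\theta_{t+1}(\x))$ is a contraction of the domain. The loss $f_t(\x,z)=-\sigma_tz/2$ has dual norm at most $1$, and the orbit $\u_t=(\a_\sigma,\eta\sigma_t/4)$ has total loss $-\eta T/8$.

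\section{Conclusion and Future Work}
This paper has studied dynamic regret when the dynamical models are contractions in a non-Euclidean norm. Among the $\ell_p$ norms, only $\ell_2$ lets an efficient learner use nonlinear models at no cost. For every other $p\in(1,\infty)$, the optimal regret under a polynomial query budget is $\widetilde{\Theta}(T\min\{1,\nu+\sqrt{\beta\nu}\}^{1/r})$. Without a query budget, it is $\widetilde{\Theta}(T\nu^{1-1/p})$ for $1<p\leq2$, and it is sublinear for every uniformly convex norm.

The main open problem is the unrestricted rate for $p>2$. It lies between the bound $\Omega(T\nu^{1/p})$ for identity models and the bound of Theorem~\ref{thm:mid}, and we do not know whether the average regret decays polynomially. In addition, the dimension in Theorem~\ref{thm:lower} is doubly exponential in $T$, and the exact dependence on $d$ is unknown. Finally, Theorem~\ref{thm:query} concerns black-box models, so it leaves room for efficient methods that exploit an explicit description of the dynamics.

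\end{document}
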